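# Convergence and Accuracy of Interpolation based Time-Limited Model Order Reduction for Symmetric SISO Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Limited Time Iterative Rational Krylov Algorithm (LT-IRKA) reduces a linear system over an interval $[0,\tau]$. It is regarded as near optimal, although neither its convergence nor its distance from the global optimum has been established. We analyse it for single-input single-output systems with $A=A^T$ Hurwitz and $C=B^T$, using positive interpolation points and any reduced order $r$ below the McMillan degree. For every $\tau$, it converges monotonically when started from a fixed point of IRKA, from a fixed point for another horizon, or from points lying all below or all above the spectrum of $-A$. Whenever an explicit stopping test holds, its $H_2$ error on $[0,\tau]$ equals the globally optimal error on the *doubled* interval $[0,2\tau]$, up to factors polynomial in $r$ and $L=1+\tau\|A\|_2$. For bounded $L$ it therefore misses the optimum on $[0,\tau]$ by a factor $4^{r+O(\sqrt r)}$. We remove this exponential loss by running at most $2+rL^2$ steps on half the horizon and finishing with one exact time-limited Hermite interpolation. The resulting model is stable, has order $r$, and is within a factor $O(r^4L^{13})$ of the global optimum.

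## 1. Introduction

Model order reduction replaces a large dynamical system by a small one with a similar input-output behaviour. On an infinite horizon, two standard methods are balanced truncation (Moore, 1981) and the Iterative Rational Krylov Algorithm, IRKA (Gugercin, Antoulas & Beattie, 2008). The fixed points of IRKA satisfy the first-order conditions for $H_2$ optimality. For state-space symmetric single-input single-output (SISO) systems, Flagg, Beattie and Gugercin (2012) proved that IRKA is locally attracted to local minimisers.

Often only a finite interval matters. Time-limited balanced truncation (Gawronski & Juang, 1990) was designed for this case, and error bounds for it are given by Redmann and Kürschner (2018) and Redmann (2020). First-order conditions for the time-limited $H_2(\tau)$ norm were derived by Goyal and Redmann (2019) and by Sinani and Gugercin (2019). Descent methods for satisfying them appear in the latter paper and in Das, Krishnaswamy and Majhi (2022).

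The time-limited analogues of IRKA are the Sylvester equation iteration TL-TSIA of Goyal and Redmann and the LT-IRKA of Das, Krishnaswamy and Majhi (2021). Their fixed points satisfy the first-order conditions only approximately; see also Zulfiqar, Sreeram and Du (2021). Das et al. (2021) compute the defects in these conditions and leave convergence open. The defects do not say how far the error is from the best attainable error. Moreover, the convergence argument of Flagg et al. uses the Hessian of the cost at a stationary point, so it does not carry over.

This paper treats both questions for stable state-space symmetric SISO systems, a class that includes collocated diffusion models and RC networks. Let $E_r(\tau)$ be the infimum of the $H_2(\tau)$ error over all models of order at most $r$, stable or not, and let $L=1+\tau\|A\|_2$. We write $X\lesssim Y$ if $X/Y$ is bounded by an absolute constant. For positive interpolation points and $r$ below the McMillan degree, we prove three results.

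1. LT-IRKA preserves the componentwise order of its interpolation points. It converges from the usual IRKA initialisation and from the other starts listed in Theorem 4.1.
2. Every step that passes the stopping test (4), and hence every fixed point, gives a model $\hat g$ with
$$r^{-12}L^{-21}E_r(2\tau)\lesssim\|g-\hat g\|_{H_2(\tau)}\lesssim r^2L^8E_r(2\tau)$$
(Theorem 5.7). For bounded $L$, this error is exponentially larger than $E_r(\tau)$ as $r$ grows (Corollary 5.8).
3. A half-horizon variant returns a stable model of order $r$ with error $\lesssim r^4L^{13}E_r(\tau)$ (Theorem 6.1).

The factors do not depend on the state dimension, the residues, the eigenvalue gaps or the stability margin. To our knowledge, these are the first convergence theorem and the first global accuracy guarantee for LT-IRKA. We do not prove convergence from every start, and we do not treat nonsymmetric or multivariable systems.

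Sign counting is classical in the approximation of completely monotone functions (Kammler, 1979), and Proposition 5.2 follows an argument of Melkman and Micchelli (1978). Structure-preserving approximation of positive semidefinite Hankel matrices, with bounds of a different kind, is studied by Kapralov, Musco and Sheth (2025). The main new ingredient here is an interlacing theorem for time-limited Ritz vectors, which we convert into a bound on angles between spaces of exponentials.

Section 2 fixes notation. Section 3 studies one projection, and Section 4 proves convergence. Section 5 determines the accuracy, and Section 6 gives the corrected algorithm. An example and a summary follow in Sections 7 and 8.

## 2. Preliminaries

Consider the SISO system $\dot x=Ax+Bu$, $y=B^Tx$, with $A=A^T$ Hurwitz. Its impulse response is
$$g(t)=\sum_{l=1}^n\mu_le^{-a_lt},\qquad \mu_l>0,\quad 0<a_1<\dots<a_n\le\|A\|_2,$$
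where $n$ is the McMillan degree. Throughout, $1\le r<n$, $\beta=\tau\|A\|_2$ and $L=1+\beta$. The $H_2(\tau)$ norm is the norm of $L^2(0,\tau)$.

Put $\mu=\sum_l\mu_l\delta_{a_l}$. We identify the reachable subspace with $H=L^2(\mu)$. Then $A$ is multiplication by $-a$, $B$ is the function $1$, and $x(t)=e^{At}B$ is the function $a\mapsto e^{-at}$.

**Exponential spaces.** Write $e_a(t)=e^{-at}$ and $D=d/dt$. For a multiset $z$ of $m$ real numbers, put $q_z(s)=\prod_j(s-z_j)$ and $\mathcal E_z=\ker q_z(-D)$. For distinct entries, $\mathcal E_z$ is spanned by the $e_{z_j}$. A nonzero element of $\mathcal E_z$ has at most $m-1$ real zeros, counted with multiplicity.

For a function or measure $u$ on $[0,\tau]$, let $\mathcal Lu(s)=\int e^{-st}u(t)\,dt$. A function is orthogonal to $\mathcal E_z$ in $L^2(0,\tau)$ exactly when its transform is divisible by $q_z$. Equivalently,
$$\mathcal E_z^\perp=\{q_z(D)\chi:\ \chi\in H_0^m(0,\tau)\}.\tag{1}$$

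**The LT-IRKA step.** Given interpolation points $0<\sigma_1<\dots<\sigma_r$, the left and right spaces of LT-IRKA both equal
$$\mathcal V=\operatorname{span}_j\{(\sigma_jI-A)^{-1}(I-e^{-\sigma_j\tau}e^{A\tau})B\}=\mathcal L\mathcal E_\sigma\subset H.$$
Let $P$ be the orthogonal projector onto $\mathcal V$. The reduced state and impulse response are
$$\hat x(t)=e^{PAt}PB,\qquad \hat g(t)=\langle B,\hat x(t)\rangle.$$
The next interpolation points are the Ritz values $\theta_1\le\dots\le\theta_r$ of $-A$ on $\mathcal V$. We write $\theta=T_\tau(\sigma)$. The limit $T_\infty$ as $\tau\to\infty$ is the IRKA step.

The tangential directions are scalars, and Theorem 3.3(3) shows that they never vanish after a step. Diagonalising the Sylvester equation of TL-TSIA, as Das et al. (2021) do, gives the same space $\mathcal V$. Our results therefore cover that algorithm too.

**The rule of signs** (Karlin, 1968). Let $\nu\ne0$ be a real, compactly supported measure with $S(\nu)<\infty$ sign changes, and let $F(s)=\int e^{-st}d\nu(t)$. The number $Z(F)$ of real zeros of $F$, with multiplicity, is at most $S(\nu)$. Near $+\infty$, $F$ has the leftmost sign of $\nu$. Near $-\infty$, it has the rightmost sign.

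In particular, $\mathcal Lu$ has at most $r-1$ real zeros for $0\ne u\in\mathcal E_\sigma$. Since $n>r$, we get $\dim\mathcal V=r$, and we may regard the elements of $\mathcal V$ as entire functions.

## 3. Rational Krylov projection over a restricted time interval

Integration by parts gives
$$a\,\mathcal Lu(a)=u(0)-u(\tau)e^{-a\tau}+\mathcal Lu'(a).\tag{2}$$
Hence $(I-P)AP$ has rank at most two.

Suppose that $0\ne F\in H$ is orthogonal to $\mathcal V$, and put $\psi(t)=\langle F,x(t)\rangle$. Then $\mathcal L\psi$ vanishes at $\sigma$, so
$$r\le Z(\mathcal L\psi)\le S(\psi|_{(0,\tau)})\le Z(\psi)\le S(F\mu).\tag{3}$$

Let $f_i=\mathcal Lu_i$, with $u_i\in\mathcal E_\sigma$, be orthonormal Ritz vectors. Put
$$\rho_i(a)=(a-\theta_i)f_i(a),\qquad \psi_i(t)=\langle\rho_i,x(t)\rangle .$$

**Proposition 3.1.** *Let the entries of $\sigma$ be nonnegative, with repetitions allowed. The Ritz values are simple, and the signs of the $f_i$ can be chosen so that:*

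1. *$u_i$ has $r-1$ simple zeros in $(0,\tau)$, and $u_i(0)>0$;*
2. *$\rho_i$ has exactly $r$ real zeros, all simple and in $(a_1,a_n)$;*
3. *$(-1)^r\psi_i(\tau)>0$;*
4. *$\mathcal L\psi_i$ is positive near $+\infty$, and its real zeros are exactly $\sigma$.*

*Proof.* The function $\rho_i$ has at most $r$ real zeros, so it is nonzero in $H$. It is orthogonal to $\mathcal V$. For $F=\rho_i$, the chain (3) continues with
$$S(\rho_i\mu)\le Z(\rho_i)=1+Z(f_i)\le1+S(u_i|_{(0,\tau)})\le 1+Z(u_i)\le r.$$
Every inequality is thus an equality. This gives all the statements about zeros, and $u_i(0)\ne0$. Since the latter holds for every Ritz vector, each eigenspace is one-dimensional.

Choose $u_i(0)>0$. Then $\rho_i$ is positive near $+\infty$, so the rightmost sign of $\rho_i\mu$ is $+$. Hence $\psi_i>0$ near $-\infty$. All $r$ zeros of $\psi_i$ lie in $(0,\tau)$, so $\psi_i(0)>0$. Statements (3) and (4) follow. ∎

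**Proposition 3.2.** *Let $z$ be a multiset of $m$ real numbers. For real $w_1<\dots<w_{m-1}$ there is a unique $u_w\in\mathcal E_z$ with $u_w(0)=1$ and $u_w\perp\mathcal E_w$. If $w\le w'$ componentwise and $w\ne w'$, then $|u_w(\tau)|<|u_{w'}(\tau)|$.*

*Proof.* Any nonzero element of $\mathcal E_z\cap\mathcal E_w^\perp$ has $m-1$ sign changes in $(0,\tau)$, and so does not vanish at $0$. This proves existence and uniqueness. It also shows that $u_w(\tau)$ has sign $(-1)^{m-1}$.

Changing the entries from last to first, we may assume that only $w_k$ differs from $w'_k$. The function $v=u_{w'}-u_w$ vanishes at $0$. Its transform vanishes at the $m-2$ common points, and
$$\mathcal Lv(w_k)=\mathcal Lu_{w'}(w_k)\ne0 .$$
Thus $v$ has exactly $m-2$ sign changes in $(0,\tau)$, $v(\tau)\ne0$, and $\mathcal Lv$ has no further real zeros.

To the right of $w_k$, the function $\mathcal Lu_{w'}$ has one more zero than $\mathcal Lv$, and it is positive near $+\infty$. So $\mathcal Lv$ is negative near $+\infty$. Therefore $v$ starts negative, and $v(\tau)$ has sign $(-1)^{m-1}$. ∎

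**Theorem 3.3.** *Let the entries of $\sigma$ be distinct and positive. Write $PB=\mathcal Lu_B$ with $u_B\in\mathcal E_\sigma$, and put $F_0=1-\mathcal Lu_B$.*

1. *The real zeros $w_1<\dots<w_{r-1}$ of each $f_i$ satisfy $\theta_k<w_k<\theta_{k+1}$.*
2. *$F_0$ has exactly $r$ real zeros $z^0_1<\dots<z^0_r$, and $z^0_k>\theta_k$.*
3. *$\langle B,f_i\rangle\ne0$ for all $i$. Thus the reduced model is minimal and stable, with positive residues.*

*Proof.* Let $\mathcal N$ consist of the functions $\mathcal L(\alpha_0\delta_0+\alpha_1\delta_\tau+v)$, $v\in\mathcal E_\sigma$, that are orthogonal to $\mathcal V$ in $H$. This space is parametrised by $(\alpha_0,\alpha_1)$. The pair $(1,0)$ gives $F_0$. Let $F_1$ correspond to $(0,(-1)^r)$.

*Zeros in $\mathcal N$.* A nonzero $F\in\mathcal N$ has at most $r+1$ real zeros. Either it changes sign at least $r$ times, by (3), or it vanishes at all $n\ge r+1$ points $a_l$. In both cases its real zeros are simple. Hence the Wronskian $W=F_0'F_1-F_0F_1'$ has no real zero.

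The measures defining $F_0$ and $F_1$ have at most $r$ sign changes. So these two functions have exactly $r$ zeros, and $F_1$ is positive near $+\infty$. There $F_0/F_1\to+\infty$, which forces $W>0$.

For $\varepsilon>0$, the function $F_\varepsilon=F_0+\varepsilon F_1$ is positive near $+\infty$ and has sign $(-1)^r$ near $-\infty$. By parity it has exactly $r$ zeros. Call them $z_1(\varepsilon)<\dots<z_r(\varepsilon)$, for $\varepsilon\ge0$. They satisfy
$$z_k'(\varepsilon)=-F_1/F_\varepsilon'=-W/(F_\varepsilon')^2<0 .$$
Since $F_0$ and $F_1$ have no common zero, the ranges of $z_1,\dots,z_r$ are disjoint intervals in increasing order.

*Location of the Ritz values.* By (2),
$$\rho_i=u_i(0)F_{\varepsilon_i},\qquad \varepsilon_i=|u_i(\tau)|/u_i(0).$$
Thus $\theta_i=z_{k(i)}(\varepsilon_i)$ for some index $k(i)$. The zero set $w^{(i)}$ of $f_i$ is $z(\varepsilon_i)$ with that entry removed.

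We claim that $i\ne j$ and $k(i)\le k(j)$ imply $\varepsilon_i>\varepsilon_j$. Otherwise $z(\varepsilon_i)\ge z(\varepsilon_j)$, and hence $w^{(i)}\ge w^{(j)}$. These tuples differ, because $f_i$ and $f_j$ are not proportional. Proposition 3.2 then gives $\varepsilon_i>\varepsilon_j$, a contradiction.

The claim makes $i\mapsto k(i)$ injective. The ranges are ordered, so $k(i)=i$ and $\varepsilon_1>\dots>\varepsilon_r$. Consequently
$$\theta_k<z_k(\varepsilon_i)<\theta_{k+1}\quad(k<i),\qquad \theta_{k-1}<z_k(\varepsilon_i)<\theta_k\quad(k>i).$$
This proves (1). Also $z^0_k=z_k(0)>z_k(\varepsilon_k)=\theta_k$, which proves (2).

*Residues.* Suppose $\langle B,f_i\rangle=0$. From (2) and $\rho_i\perp\mathcal V$,
$$(\theta_i+\sigma_j)\langle f_i,\mathcal Le_{\sigma_j}\rangle=-e^{-\sigma_j\tau}\langle f_i,x(\tau)\rangle .$$
The last inner product is nonzero, since $f_i$ is not orthogonal to $\mathcal V$. Expanding $u_B$ in the $e_{\sigma_j}$ gives
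$$0=\langle f_i,\mathcal Lu_B\rangle=-\langle f_i,x(\tau)\rangle\int_0^\infty u_B(\tau+t)e^{-\theta_it}dt .$$
But $F_0$ has $r$ zeros, so all $r-1$ zeros of $u_B$ lie in $(0,\tau)$. The integral cannot vanish. ∎

## 4. Convergence of LT-IRKA

We use the stopping test
$$\tau\sum_{j=1}^r|\theta_j-\sigma_j|\le\frac1L,\qquad\theta=T_\tau(\sigma).\tag{4}$$
Inequalities between ordered tuples are componentwise.

**Theorem 4.1.** *For the systems of Section 2, $T_\tau(\sigma)$ is increasing in $\sigma$ and decreasing in $\tau$. LT-IRKA converges monotonically to a fixed point, and passes (4) within $2+rL^2$ steps, if its distinct positive initial points satisfy one of the following:*

1. *they form a fixed point of $T_{\tau'}$ for some $0<\tau'\le\infty$;*
2. *they are all at most $a_1$;*
3. *they are all at least $a_n$.*

*Starts (2) and (3) lead to the least fixed point $\sigma^-$ and the greatest fixed point $\sigma^+$. From any other positive start, all accumulation points lie between $\sigma^-$ and $\sigma^+$.*

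*Proof.* Write $u_i=\sum_jc_{ij}e_{\sigma_j}$. First-order perturbation of a simple eigenvalue of a symmetric definite pencil gives
$$\frac{\partial\theta_i}{\partial\sigma_j}=2c_{ij}(\mathcal L\psi_i)'(\sigma_j),\qquad\frac{\partial\theta_i}{\partial\tau}=2u_i(\tau)\psi_i(\tau).$$
The function $u_i$ has $r-1$ real zeros and is positive near $-\infty$, so $c_{ij}$ has sign $(-1)^{r-j}$. By Proposition 3.1, $(\mathcal L\psi_i)'(\sigma_j)$ has the same sign, while $u_i(\tau)$ and $\psi_i(\tau)$ have opposite signs. The first derivative is therefore positive and the second negative. The set of increasing tuples is convex, so monotonicity follows.

In each of the three cases, $T_\tau(\sigma)$ is comparable with the initial point $\sigma$. Hence the orbit is monotone. After one step it lies in $(a_1,a_n)^r$, so it converges.

The space $\mathcal E_\sigma$ depends continuously on $\sigma$, also when entries coincide. The limit is therefore a fixed point, and its entries are distinct by Proposition 3.1.

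After the first step, the left sides of (4) sum to at most $r\beta$. The test thus fails at most $1+r\beta L$ times. The remaining assertions follow by comparing an orbit with the orbits of types (2) and (3). ∎

## 5. Nearness to optimality

Rescale time so that $\tau=1$ and $\|A\|_2=\beta$. Ratios of $H_2$ errors are unchanged. Norms of $H$-valued functions are taken in $L^2(0,1;H)$.

For a multiset $z$, let $P_z$ be the orthogonal projector of $L^2(0,1)$ onto $\mathcal E_z$, and put
$$N_z(a)=\|(I-P_z)e_a\|,\qquad\eta_z^2=\int N_z^2\,d\mu .$$
Let $h_1\ge h_2\ge\cdots$ be the eigenvalues of the Gramian $\mathcal L\mathcal L^*$, where $\mathcal L:L^2(0,1)\to H$. These are the time-limited Hankel singular values.

We use a Markov inequality of Erdélyi (2007). For $m$ real exponents and $v\in\mathcal E_z$,
$$\|v'\|\lesssim\Big(m^2+\sum_j|z_j|\Big)\|v\|\quad\text{in }L^2(0,1).$$
Hence there is an $M$ with $L\le M\lesssim r^2L$ such that
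$$\|v'\|\le M\|v\|,\qquad\max_{[0,1]}v^2\le\|v\|^2+2\|v\|\|v'\|\le3M\|v\|^2,\tag{5}$$
whenever $v$ has at most $r+1$ exponents, all in $[0,L]$.

### 5.1 The projection subspace

Let $\angle$ denote the largest principal angle between subspaces of equal dimension. It satisfies the triangle inequality.

**Proposition 5.1.**

1. *Work in $L^2(0,T)$ with $T\le2$. Suppose either that $z=w\cup\{a'\}$ with $a'\in[0,\beta]$, or that $z\subset[0,\beta]$ has one more entry than $w$ and is strictly interlaced by it. Then $\cos\angle(\mathcal E_z,\mathcal E_{w\cup a})\ge1/L$ for every $a\in[0,\beta]$.*
2. *In $L^2(0,1)$, $\angle(\mathcal E_z,\mathcal E_{z'})\le\pi^{-1}\sum_j|z_j-z_j'|$.*

*Proof.* In both cases of (1),
$$\frac{q_w(s)}{q_z(s)}=\sum_k\frac{p_k}{s-z_k},\qquad p_k>0,\quad z_k\in[0,\beta].$$
Take $0\ne f=q_z(D)\chi\in\mathcal E_z^\perp$. Write $f=v_k'-z_kv_k$ with $v_k\in H_0^1(0,T)$. Then
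$$\tilde f=(D-a)q_w(D)\chi=\sum_kp_k(v_k'-av_k)$$
is a nonzero element of $\mathcal E_{w\cup a}^\perp$.

We have $v_k'\perp v_k$, and $t_k=\|v_k\|/\|v_k'\|\le T/\pi$. The angle between $f$ and $v_k'-av_k$ is therefore
$$|\arctan(at_k)-\arctan(z_kt_k)|\le\arctan(T\beta/\pi).$$
Circular cones are convex, so the same bound holds for the angle between $f$ and $\tilde f$. Passing to orthogonal complements preserves $\angle$, and $\cos\arctan(T\beta/\pi)\ge1/L$. This proves (1).

If a single exponent changes from $a'$ to $a$, the same calculation bounds the angle by $|a-a'|/\pi$. The triangle inequality gives (2). ∎

**Proposition 5.2.** *We have $h_{r+1}\le E_r(2)$ and*
$$h_{r+1}\le\sum_{k>r}h_k\le\min_{z\in[0,\beta]^r}\eta_z^2\le Lh_{r+1}.$$

*Proof.* The operator on $L^2(0,1)$ with kernel $g(s+t)$ is $\mathcal L^*\mathcal L$. Any model of order $r$ gives a kernel of rank at most $r$. The Hilbert–Schmidt norm of the difference is at most the $H_2(2)$ error. Hence $h_{r+1}\le E_r(2)$.

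Also $\eta_z=\|\mathcal L(I-P_z)\|_{HS}$, so $\sum_{k>r}h_k\le\eta_z^2$.

The matrix $(\langle e_{a_k},e_{a_l}\rangle)$ has only positive minors. By the oscillation theorem of Gantmacher and Krein (2002), an eigenvector $v$ of the Gramian for $h_{r+1}$ has exactly $r$ sign changes. It extends to the entire function $\mathcal L\mathcal L^*v/h_{r+1}$. Choose $r$ zeros $z$ of this function, one between each pair of consecutive sign blocks. We may assume that $vq_z\ge0$ on the support of $\mu$.

Then $\mathcal L^*v\perp\mathcal E_z$. With $y_a=(I-P_z)e_a$, this gives
$$h_{r+1}v(a)=\int\langle y_a,y_{a'}\rangle v(a')\,d\mu(a').$$
Proposition 5.1 gives $|\langle y_a,y_{a'}\rangle|\ge N_z(a)N_z(a')/L$ on $[0,\beta]^2$. Since $y_a/q_z(a)$ extends continuously and is never zero, this inner product has the sign of $q_z(a)q_z(a')$. Therefore
$$h_{r+1}|v(a)|\ge\frac{N_z(a)}L\int N_z|v|\,d\mu .$$
Multiplying by $N_z(a)$ and integrating yields $h_{r+1}\ge\eta_z^2/L$. ∎

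From now on, $\sigma$ has distinct positive entries and satisfies (4). Put
$$x^\perp=(I-P)x,\qquad\xi=\|x^\perp\|,\qquad\kappa=\frac1{2L}.$$

For a set $z$ of $r$ distinct real points, let $\Pi_z$ be the projector of $L^2(0,1)$ onto $\mathcal E_z$ along $\mathcal E_\sigma^\perp$. It exists by the rule of signs. Define the $H$-valued function $y^z$ by
$$y^z(t)(a)=((I-\Pi_z)e_a)(t).$$
The function $\Pi_ze_a$ depends linearly on the numbers $\mathcal Le_{\sigma_j}(a)$. Hence $x(t)-y^z(t)\in\mathcal V$. Since $\|I-\Pi_z\|=1/\cos\angle(\mathcal E_z,\mathcal E_\sigma)$, we obtain
$$x^\perp=(I-P)y^z,\qquad\|y^z\|\le\frac{\eta_z}{\cos\angle(\mathcal E_z,\mathcal E_\sigma)}.\tag{6}$$

**Theorem 5.3.** *Under (4), $h_{r+1}\le\xi^2\le36L^6h_{r+1}$.*

*Proof.* The first inequality holds for every subspace of dimension $r$.

Let $w$ be the real zero set of $f_i$, and put $z^{(i)}=w\cup\{\theta_i\}$. Theorem 3.3, Proposition 5.1 and (4) give
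$$\cos\angle(\mathcal E_\sigma,\mathcal E_{w\cup a})\ge\frac1L-\frac1{\pi L}\ge\kappa\qquad(0\le a\le\beta).\tag{7}$$
Because $u_i\perp\mathcal E_w$, for $a\notin w$ its projection onto $\mathcal E_{w\cup a}$ has norm $|f_i(a)|/N_w(a)$. Thus
$$|f_i(a)|\ge\kappa\|u_i\|N_w(a).$$

Every $f\perp\mathcal E_{z^{(i)}}$ has the form $v'-\theta_iv$, with $v\in H_0^1$, $v\perp\mathcal E_w$ and $\|v\|\le\|f\|$. By duality, $N_{z^{(i)}}(a)\le|a-\theta_i|N_w(a)$. Combining these bounds and then using (6),
$$\|\rho_i\|\ge\kappa\|u_i\|\eta_{z^{(i)}}\ge\kappa^2\|u_i\|\xi.\tag{8}$$

The operator $(I-P)AP=(I-P)(A+\tfrac\beta2I)P$ has norm at most $\beta/2$ and rank at most two. Hence $\sum_i\|\rho_i\|^2\le\beta^2$. Let $z$ be the set $z^{(i)}$ with the smallest $\eta$. Then (8) gives
$$\sum_i\|u_i\|^2\le\frac{\beta^2}{\kappa^2\eta_z^2}.$$

Let $Q$ project onto the $r$ leading eigenvectors of the Gramian. Since $P$ and $Q$ have equal rank and $\|(I-Q)\mathcal L\|=h_{r+1}^{1/2}$,
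$$\|(I-P)Q\|=\|(I-Q)P\|\le\Big(\sum_i\|(I-Q)\mathcal Lu_i\|^2\Big)^{1/2}\le\frac{\beta h_{r+1}^{1/2}}{\kappa\eta_z}.$$
Moreover, $y^z$ is the kernel of $\mathcal L(I-\Pi_z)^*$. So (7) and Proposition 5.2 give $\|(I-Q)y^z\|\le(Lh_{r+1})^{1/2}/\kappa$. Finally, by (6),
$$\xi\le\|(I-Q)y^z\|+\|(I-P)Q\|\,\|y^z\|\le\Big(\frac{L^{1/2}}\kappa+\frac\beta{\kappa^2}\Big)h_{r+1}^{1/2}\le6L^3h_{r+1}^{1/2}.\quad∎$$

### 5.2 The output error

**Proposition 5.4.** *Under (4), $\eta_\theta\le L\xi$ and*
$$r^{-8}L^{-14}\xi^2\lesssim\|g-\hat g\|\lesssim r^2L^2\xi^2 .$$

*Proof.* Put $\Delta=x-\hat x$ and $R=(I-P)A\hat x$. Then
$$\Delta'=A\Delta+R,\qquad\Delta(0)=x^\perp(0),\qquad(I-P)\Delta=x^\perp .$$
Also $(P\Delta)'=PAP\Delta+PAx^\perp$, with $P\Delta(0)=0$. The semigroup of $PAP$ is contractive, so $\|P\Delta\|\le\beta\xi/2$ and $\|\Delta\|\le L\xi$. Every component of $\hat x$ lies in $\mathcal E_\theta$. Hence $\eta_\theta\le L\xi$.

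By (4), (6) and Proposition 5.1(2), $\|y^\theta\|\le2L\xi$. Apply (5) to each component of $y^\theta$, and use $R=(x^\perp)'-(I-P)A\Delta$. With $K=3ML$ and $d_t=\|x^\perp(t)\|_H$, we obtain
$$\|(x^\perp)'\|\le K\xi,\qquad\|R\|\le K\xi,\qquad d_0\le K\xi,$$
where the last bound follows from $d_0^2\le\xi^2+2\xi\|(x^\perp)'\|$.

Let $g_e=g-\hat g=\langle B,\Delta\rangle$. Variation of constants and the symmetry of $A$ give
$$g_e(t)=\langle x^\perp(t),x^\perp(0)\rangle+\int_0^t\langle x^\perp(t-s),R(s)\rangle\,ds .$$
It follows that
$$\|g_e\|\le2K\xi^2,\qquad\|g_e'\|\le3K^2\xi^2,\qquad g_e(0)=d_0^2.\tag{9}$$
Since $K\lesssim r^2L^2$, this proves the upper bound.

For the lower bound, we first show that $d_1\le2d_0$. Take $z=z^0$ from Theorem 3.3. As entire functions of $a$, both $y^z(0)$ and $F_0$ lie in $1+\mathcal L\mathcal E_\sigma$ and vanish at $z$. They are therefore equal, and $\|y^z(0)\|_H=d_0$.

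Fix $a\ge0$ outside $z$, and let $y=(I-\Pi_z)e_a$. This function lies in $\mathcal E_{z\cup a}$ and is orthogonal to $\mathcal E_\sigma$. By (4) and Theorem 3.3, $\sigma\le z+1$. Proposition 3.2 then gives $|y(1)|\le|u(1)||y(0)|$, where $u\in\mathcal E_{z\cup a}$ satisfies $u(0)=1$ and $u\perp\mathcal E_{z+1}$.

Put $v=ue^{-t/2}$. Then $v\perp\mathcal E_{z+1/2}$, while $v'+(a+\tfrac12)v\in\mathcal E_{z+1/2}$. Their inner product vanishes, so
$$v(0)^2-v(1)^2=(2a+1)\|v\|^2\ge0 .$$
Thus $|u(1)|\le e^{1/2}<2$, and $d_1\le\|y^z(1)\|_H\le2d_0$.

By (2), $\rho_i=u_i(0)x^\perp(0)-u_i(1)x^\perp(1)$. The entries of $\sigma$ lie in $[0,L]$, so (5) and (8) yield
$$\kappa^2\xi\le3\sqrt{3M}\,d_0,\qquad\text{and hence}\qquad d_0^2\gtrsim r^{-2}L^{-5}\xi^2 .$$
Finally, (9) gives
$$d_0^4\le\|g_e\|\big(\|g_e\|+2\|g_e'\|\big)\le8K^2\xi^2\|g_e\|,$$
which proves the lower bound. ∎

### 5.3 Comparison with the global optimum

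Write $G_T(s)=\int_0^Tg(t)e^{-st}dt$. Let $zz$ be the multiset in which each entry of $z$ is doubled.

**Proposition 5.5.** *Let $T>0$, and let $z$ consist of $r$ distinct real points. There is a positive measure $\tilde\mu$ with $r$ atoms in $(a_1,a_n)$ whose impulse response $\tilde g(t)=\int e^{-at}d\tilde\mu(a)$ satisfies*
$$\tilde G_T(z_j)=G_T(z_j),\qquad\tilde G_T'(z_j)=G_T'(z_j).\tag{10}$$
*Among nonnegative measures on $[0,\|A\|_2]$ satisfying (10), it is the unique one of least mass. Moreover, in $L^2(0,T)$,*
$$\|g-\tilde g\|\le\operatorname{dist}(g,\mathcal E_{zz}).$$

*Proof.* The functions $a\mapsto\langle e_a,u\rangle$, $u\in\mathcal E_{zz}$, form a Chebyshev system of dimension $2r$ on $[0,\|A\|_2+1]$. For such a system, a positive measure with more than $r$ interior atoms has the same moments as a positive measure with exactly $r$ interior atoms. This is the lower principal representation (Karlin & Studden, 1966, Chapter II). It provides $\tilde\mu$.

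Let $\nu\ne\tilde\mu$ be any compactly supported nonnegative measure satisfying (10), and put $\varphi(t)=\int e^{-at}d(\nu-\tilde\mu)$. Then
$$2r\le Z(\mathcal L\varphi)\le S(\varphi|_{(0,T)})\le Z(\varphi)\le S(\nu-\tilde\mu)\le2r,$$
where the transform is taken over $[0,T]$.

Equality holds throughout, so the signs of $\nu-\tilde\mu$ begin and end with $+$. Hence the atoms of $\tilde\mu$ are interior to the convex hull of the support of $\nu$. Also $\varphi(0)>0$, which is the assertion about mass. The function $\mathcal L\varphi$ is positive near $+\infty$ and has only double real zeros, so it is nonnegative on $\mathbb R$.

For $\nu=\mu$ we get $\langle\varphi,\tilde g\rangle=\int\mathcal L\varphi\,d\tilde\mu\ge0$. Since $\varphi\perp\mathcal E_{zz}$,
$$\|\varphi\|^2\le\langle\varphi,g\rangle\le\|\varphi\|\operatorname{dist}(g,\mathcal E_{zz}).\quad∎$$

The next estimate shows that doubling both the exponents and the interval squares the approximation error, up to a polynomial factor.

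**Proposition 5.6.** *For $r$ distinct points $z\subset(0,\beta]$ and every $a\in[0,\beta]$,*
$$\operatorname{dist}_{L^2(0,2)}(e_a,\mathcal E_{zz})\lesssim L^3M^2N_z(a)^2 .$$

*Proof.* Write $q=q_z$. In this proof, transforms are taken over $[0,2]$. Among complex $\chi\in H_0^{2r}(0,2)$ with $\int\chi=1$, choose the one that minimises the norm of $\phi=q(D)^2\chi$.

The minimiser is unique. By Plancherel's theorem it is therefore real and symmetric about $t=1$. By (1), $\phi$ is a multiple of the component of $e_0$ orthogonal to $\mathcal E_{zz}$. Proposition 5.1 gives
$$\|\phi\|\operatorname{dist}(e_a,\mathcal E_{zz})\le L\,|\mathcal L\phi(a)|.\tag{11}$$

*Zeros.* The function $F(s)=e^s\mathcal L\chi(s)$ is even and entire, of exponential type at most $1$, with $F(0)=1$. If $\zeta$ is a zero, multiplying $\mathcal L\chi$ by $(1+s/\bar\zeta)/(1-s/\zeta)$ gives another minimiser. Hence $\zeta$ is imaginary, and
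$$F(s)=\prod_{k\ge1}(1+s^2/\omega_k^2),\qquad0<\omega_1\le\omega_2\le\cdots.$$
The product is infinite, because $F$ decays on the imaginary axis.

Dividing $\mathcal L\chi$ by $1+s^2/\omega_1^2$ gives an admissible competitor. It replaces $\phi$ by $\omega_1\sin(\omega_1\cdot)*\phi$, whose norm is at most $2\omega_1\|\phi\|$. So $\omega_1\ge1/2$.

*Splitting the zeros.* Put $\Phi(s)=\prod_k(1+s^2/\omega_{2k}^2)$. For real $s$,
$$\Phi(s)^2\le F(s)\le(1+4s^2)\Phi(s)^2.\tag{12}$$
Since $|\Phi(s)|\le\Phi(|s|)$, the type of $\Phi$ is at most $1/2$. Furthermore, $\Phi^2=\lim_JFR_J$, where
$$R_J(s)=\prod_{k\le J}\frac{1+s^2/\omega_{2k}^2}{1+s^2/\omega_{2k-1}^2}.$$
By interlacing, $R_J$ is a convex combination of $1$ and the functions $(1+s^2/\omega_{2k-1}^2)^{-1}$.

Let $w=z\setminus\{z_1\}$ and $v=q_w(D)^2\chi\in H_0^2(0,2)$. Then $\|v''\|\le\|\phi\|$ by Plancherel's theorem. For $\omega=\omega_k$, the function $\mathcal Lv/(1+s^2/\omega^2)$ is the transform of
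$$v_\omega=(1-\cos\omega\cdot)*v'\in H_0^1(0,2),$$
and $\|v_\omega'\|\le4\|v''\|$. Thus the transforms of $v$ and of every $v_\omega$ have $L^1$ norm $\lesssim\|\phi\|$ on the imaginary axis. Fatou's lemma gives
$$\int_{\mathbb R}|q_w(iy)\Phi(iy)|^2dy\lesssim\|\phi\| .$$

By the Paley–Wiener theorem, $e^{-s/2}q_w\Phi$ is the transform of some $f\in L^2(0,1)$ with $f\perp\mathcal E_w$ and $\|f\|^2\lesssim\|\phi\|$. With (12), this gives
$$|\mathcal L\phi(a)|\le4L^2(a-z_1)^2|\mathcal Lf(a)|^2\lesssim L^2\|\phi\|(a-z_1)^2N_w(a)^2 .$$

Finally, $D+z_1$ maps $\mathcal E_z$ into $\mathcal E_w$ and maps $e_a$ to $(z_1-a)e_a$. By (5),
$$|a-z_1|N_w(a)\le\|(D+z_1)(I-P_z)e_a\|\le2MN_z(a).$$
Substitution into (11) completes the proof. ∎

**Theorem 5.7.** *Let the system be SISO with $A=A^T$ Hurwitz and $C=B^T$. Let $r<n$ and $\tau>0$. Suppose that an LT-IRKA step with distinct positive interpolation points satisfies (4). Then its reduced model satisfies*
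$$r^{-12}L^{-21}E_r(2\tau)\lesssim\|g-\hat g\|_{H_2(\tau)}\lesssim r^2L^8E_r(2\tau).$$
*Moreover, the interpolant $\tilde g$ of Proposition 5.5, with $z=\theta$ and $T=2\tau$, satisfies*
$$\|g-\tilde g\|_{H_2(2\tau)}\lesssim r^4L^{13}E_r(2\tau).$$

*Proof.* Take $\tau=1$. Theorem 5.3 and Proposition 5.2 give $\xi^2\lesssim L^6E_r(2)$. Proposition 5.4 then gives the upper bound for $\hat g$.

Propositions 5.5, 5.6 and 5.4 give
$$E_r(2)\le\|g-\tilde g\|_{H_2(2)}\le\int\operatorname{dist}(e_a,\mathcal E_{\theta\theta})\,d\mu\lesssim L^3M^2\eta_\theta^2\lesssim r^4L^7\xi^2.\tag{13}$$
Inserting $\xi^2\lesssim L^6E_r(2)$ proves the bound for $\tilde g$. Inserting $\xi^2\lesssim r^8L^{14}\|g-\hat g\|$ proves the lower bound for $\hat g$. ∎

**Corollary 5.8.** *Under the same assumptions,*
$$\left|\log\frac{\|g-\hat g\|_{H_2(\tau)}}{E_r(\tau)}-r\log4\right|\lesssim\beta+\sqrt{r\beta}+\log(2r).$$

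*Proof.* Take $\tau=1$. Write $N_z(a;T)$ and $\eta_z(T)$ for the quantities on $[0,T]$, where $T\in\{1/2,1\}$. Up to fixed powers of $2rL$, the preceding results give
$$\|g-\hat g\|\approx\min_z\eta_z(1)^2,\qquad E_r(1)\approx\min_z\eta_z(1/2)^2 ,$$
with $z\in[0,\beta]^r$. The second comparison uses (13) at horizon $1/2$, where Theorem 4.1 supplies a step satisfying (4).

Let $p$ be the monic Legendre polynomial of degree $r$ on $[0,T]$. By (1),
$$N_z(a;T)=|q_z(a)|\sup_\chi\frac{|\mathcal L\chi(a)|}{\|q_z(D)\chi\|}.$$

We have $\|q_z(D)\chi\|\ge\|D^r\chi\|$, and $D^r\chi$ is orthogonal to polynomials of degree below $r$. For $a>0$, write $\mathcal L\chi(a)=a^{-r}\langle D^r\chi,e_a\rangle$ and interpolate $e_a$ at the zeros of $p$. This bounds the supremum above by $\|p\|/r!$.

For a lower bound, take the nonnegative $\chi$ with $D^r\chi=\pm p$ given by Rodrigues' formula. Then $\mathcal L\chi(a)\ge e^{-\beta}\|p\|^2/r!$ and
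$$\|q_z(D)\chi\|\le\sum_k\binom rk\frac{\beta^k}{k!}\|p\|\le e^{2\sqrt{r\beta}}\|p\| .$$
Since $\|p\|^2$ is proportional to $T^{2r+1}$, the assertion follows. ∎

## 6. Half-horizon LT-IRKA

Theorem 5.7 indicates how to remove the exponential loss. The iteration should run on half the horizon, and it should be used only to select the interpolation points.

> **Algorithm 1.**
> **Input:** $A$, $B$, the order $r$ and the horizon $\tau$.
>
> 1. Choose distinct points $\sigma_1,\dots,\sigma_r\ge\|A\|_2$.
> 2. Run LT-IRKA with horizon $\tau/2$ until (4) holds for that horizon. Let $\theta$ be the reflected reduced poles.
> 3. Evaluate $G_\tau(\theta_j)$ and $G_\tau'(\theta_j)$.
> 4. Find the nonnegative measure $\tilde\mu$ on $[0,\|A\|_2]$ of least mass that reproduces these $2r$ values.
>
> **Output:** $\tilde G(s)=\int(s+a)^{-1}d\tilde\mu(a)$.

**Theorem 6.1.** *For a SISO system with $A=A^T$ Hurwitz, $C=B^T$ and $r<n$, Algorithm 1 uses at most $2+rL^2$ LT-IRKA steps. Its output has order $r$, negative real poles and positive residues. It satisfies*
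$$\|g-\tilde g\|_{H_2(\tau)}\lesssim r^4L^{13}E_r(\tau).$$

*Proof.* Apply Theorems 4.1 and 5.7 at horizon $\tau/2$, and Proposition 5.5 with $T=\tau$. ∎

**Remark 1.** Step 4 is a linear program over measures with $2r$ constraints, and it needs no further access to the large system. Its solution is a generalised Gaussian quadrature rule. Theorem 6.1 assumes that this program is solved exactly. We do not analyse rounding errors.

## 7. Example

The following system shows that the limit of LT-IRKA can depend on the start, and that Theorem 5.7 needs some power of $L$. Take $\tau=r=1$, let $\beta$ be large, and put
$$g(t)=e^{-t}+\tfrac{\beta}{12}e^{-\beta t}.$$
Then $T_1(\sigma)$ is the mean of $1$ and $\beta$ with weights $k(1)^2$ and $\beta k(\beta)^2/12$, where
$$k(a)=\frac{1-e^{-(a+\sigma)}}{a+\sigma}.$$

For $\sigma\le2$ we have $k(1)\ge0.3$ and $k(\beta)\le1/\beta$. Hence $T_1(\sigma)\le2$, and there is a fixed point in $[1,2]$. For $\sigma\in[\beta/2,\beta]$, the ratio $k(\beta)/k(1)$ is bounded below. For large $\beta$ there is therefore another fixed point in $[\beta/2,\beta]$.

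The model at the first fixed point is a multiple of $e^{-\theta t}$ with $\theta\le2$. Its error is at least
$$\tfrac\beta{12}\big((2\beta)^{-1/2}-O(\beta^{-1})\big)-1\gtrsim\sqrt\beta .$$
Keeping only the fast mode shows that $E_1(2)\le1$. The upper bound of Theorem 5.7 thus cannot hold with a power of $L$ below $1/2$. We do not expect the exponents proved above to be sharp.

## 8. Conclusion

For stable state-space symmetric SISO systems and positive interpolation points, LT-IRKA is an order-preserving iteration. It converges from its usual IRKA initialisation on every horizon. Once the stopping test holds, its error is that of the best model for twice the horizon, up to factors polynomial in $r$ and $\tau\|A\|_2$. When $\tau\|A\|_2$ is bounded, this is exponentially worse than the optimum on its own horizon. Halving the horizon and adding one exact interpolation gives a stable model within a polynomial factor of the global optimum. Convergence from arbitrary starts, sharp exponents, and extensions to nonsymmetric or multivariable systems remain open.
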